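\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On Long Steps and the Sample Complexity of Adaptive Methods\\ for Over-parameterized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-parameterized linear regression, gradient descent stays in the span of the data, while diagonal adaptive methods acquire an out-of-span component. This component is usually regarded as a nuisance, and adaptive methods are believed to favor dense solutions. We show that the out-of-span component can recover a sparse target, and that the step sizes decide whether it does.

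We consider a $k$-sparse target with $d$ isotropic Gaussian features and noisy labels, with no regularization or reparameterization. After $m$ long steps, fixed before seeing the data, AdaGrad converges to an interpolator whose excess test error vanishes once $n\gg k(d/k)^{1/(2m+1)}$. A single long step thus lowers the sample complexity from $d$ to $k^{2/3}d^{1/3}$. For every $m$, we prove a lower bound that matches up to logarithmic factors, for damped runs under mild limits on the step sizes. With logarithmically many long steps, only the first of which is unstable, $k\,\mathrm{polylog}(d)$ samples suffice. RMSProp and Adam also attain $k\,\mathrm{polylog}(d)$ with suitable schedules. In contrast, damped runs whose steps are all stable by a fixed margin need order $d$ samples, as gradient descent does.
\end{abstract}

\section{Introduction}

An over-parameterized model fits its training data in many ways, and the optimizer chooses among them. Linear regression is the simplest setting in which this choice affects the test error. There, a non-adaptive method performs the update
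\begin{equation}\label{eq:gd}
w(t+1)=w(t)-\tfrac{\eta_t}{d}\,\nabla f(w(t)),
\end{equation}
and an adaptive method inserts a pre-conditioner built from past gradients:
\begin{equation}\label{eq:ad}
w(t+1)=w(t)-\tfrac{\eta_t}{d}\,D(t)\nabla f(w(t)).
\end{equation}
The factor $1/d$ only normalizes the step size. Started at zero, \eqref{eq:gd} remains in the span of the data for all step sizes, so the only interpolator it can reach has minimum norm.

\citet{shah} split the iterates of \eqref{eq:ad} into an in-span and an out-of-span component. Under a stability condition on the step size, the first converges to the minimum norm solution, and they give conditions under which the second saturates. On isotropic Gaussian data, their experiments show AdaGrad doing sometimes slightly better than gradient descent and sometimes slightly worse. They leave open which method is provably better. Since the in-span components agree, the question is: \textit{how much of the target can the out-of-span component learn?}

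Earlier work suggests that it learns little. \citet{wilson} give examples in which adaptive methods converge to a multiple of $\mathrm{sign}(X^\top y)$ and generalize badly. \citet{vaswani} find experimentally that projecting onto the span improves them. A fixed pre-conditioner changes the quadratic norm being minimized, which helps when it suits the problem \citep{amari}. For memoryless Adam-like updates with small steps, \citet{ghane} bound the distance from the gradient descent solution and observe that the limit depends on the step size.

Sparse targets are the standard test of whether leaving the span is useful, because rotation-invariant methods need order $d$ samples to learn them \citep{ng,span}. \citet{warmuth} find that the flows of AdaGrad and Adam bend \emph{away} from sparse targets. The implicit sparsity results that we know of change the model or the geometry, typically by writing each weight as a product \citep{vask,woodworth}. This includes those that use large steps \citep{nacson} or Adam \citep{li}. Loss spikes have likewise been linked to better generalization in nonlinear networks \citep{lewk,thilak}.

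In this paper, the model is linear and the algorithms are unmodified. We choose only the step sizes and the constant $\eps$, whose tuning is known to matter in practice \citep{choi}. Table~\ref{tab} shows what these choices achieve.

\begin{table}[h]
\centering
\begin{tabular}{llcl}
\toprule
Method & Steps & Samples & Source\\
\midrule
Any method in the span & arbitrary & $\Omega(d)$ & classical\\
AdaGrad (damped), RMSProp & all stable, fixed margin & $\Omega(d)$ & Theorem~\ref{thm:stable}\\
AdaGrad & one long step & $\tilde\Theta(k^{2/3}d^{1/3})$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
AdaGrad & $m$ long steps & $\tilde\Theta\big(k(d/k)^{1/(2m+1)}\big)$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
AdaGrad & one unstable step & $O(k\log^9 d)$ & Theorem~\ref{thm:log}\\
RMSProp, Adam & repeated spikes & $O(k\log^{21} d)$ & Theorem~\ref{thm:log}\\
\bottomrule
\end{tabular}
\caption{Samples needed to learn a $k$-sparse target from isotropic Gaussian data. The lower bounds in the two $\tilde\Theta$ rows hold for the runs specified in Theorem~\ref{thm:lower}.}\label{tab}
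\end{table}

\noindent\textbf{Key Contributions:} We identify a mechanism by which adaptive methods select features. A very long first step moves the iterate to about $X^\top y/n$, which is the target plus dense noise, and makes the gradient much larger. On the way back, the pre-conditioner slows down the coordinates with the largest gradients. The noise coordinates return to zero, while the signal coordinates stay behind. The round trip therefore acts as a threshold.

We then quantify the mechanism. Each further long step cancels one more term in the Taylor expansion of what is left on the noise coordinates, as in Richardson extrapolation. Our lower bound shows that each long step can cancel at most one term, however the short steps are arranged. To our knowledge, these are the first sparse recovery guarantees for AdaGrad, RMSProp or Adam on an unregularized linear model with isotropic features.

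\section{Problem Setup}

\noindent\textbf{Notation.} The matrix $X\in\R^{n\times d}$ has i.i.d.\ $\mathcal N(0,1)$ entries. Its \emph{columns} are $x_1,\dots,x_d\in\R^n$, and $X_J$ consists of the columns indexed by $J$. We write $P$ for the projection onto the row span of $X$, and $P^\perp=I-P$. Scalar functions act on vectors entrywise, and $Z\sim\mathcal N(0,1)$. Limits are taken as $d\to\infty$, with
\[
\max\{k,\log d\}\le n=o(d).
\]
``With high probability'' means with probability tending to one. Constants $C,c>0$ may depend on the noise level and on the parameters that a statement holds fixed.

The labels are $y=Xw^\star+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2I)$ is independent of $X$ and $\sigma\ge0$ is fixed. The target $w^\star$ is a unit vector supported on an unknown set $S$ of size $k$. We minimize $f(w)=\frac12\|Xw-y\|^2$ from $w(0)=0$, and put $r(t)=Xw(t)-y$ and $g(t)=X^\top r(t)$. The pre-conditioners in \eqref{eq:ad} are
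\[
D(t)=\mathrm{diag}\,\kappa\big(\sqrt{v(t)}/\eps\big),\qquad v(t)=\sum_{u\le t}b_{t,u}\,g(u)^2,\qquad \kappa(x)=(1+x^q)^{-p},
\]
where either $q=2$ and $p\ge\frac12$, or $q=p=1$. This covers the following methods, whose parameters $p,q,J,\beta,\beta_1,\beta_2$ are fixed throughout.
\begin{itemize}
\item \emph{AdaGrad} \citep{duchi} has $b_{t,u}=1$ and $q=2$. For $p=\frac12$ its update is the usual $g/\sqrt{\eps^2+v}$, with learning rate $\eta_t\eps/d$. We allow any $p\ge\frac12$.
\item \emph{Windowed} methods, as used by \citet{shah}, have $b_{t,u}=\mathbf 1\{t-u\le J\}$. We call the case $J=0$ \emph{memoryless}.
\item \emph{RMSProp} has $b_{t,u}=(1-\beta)\beta^{t-u}$ and $pq=1$, so $\eps$ may be inside or outside the square root. \emph{Adam} \citep{kingma} replaces $g(t)$ and $v(t)$ by bias-corrected moving averages of $g$ and $g^2$, with parameters $\beta_1,\beta_2\in[0,1)$.
\end{itemize}
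A \emph{schedule} is a choice of $\eps/\|y\|>0$ and $\eta_0,\eta_1,\ldots\ge0$ that depends only on $n,d,k$ and the method. Scaling $\eps$ by $\|y\|$ amounts to normalizing the labels. A step with $\eta_t=0$ is a \emph{pause}, and any other step is a \emph{move}.

\begin{definition}
Step $t$ is \emph{stable with margin} $\mu\in(0,1]$ if $\frac{\eta_t}{d}\lambda_{\max}(D(t))\|X\|^2\le2-\mu$. It is \emph{long} if $\eta_t>3/4$ and \emph{short} otherwise. A run is \emph{$B$-damped} if $\bar v(t):=\frac1d\sum_jv_j(t)\le B\eps^2$ for all $t$.
\end{definition}

Stability is the step size condition in Theorem 1 of \citet{shah}, with a margin. Damping limits only the average accumulator, so individual coordinates may be slowed down a great deal. When $B\log d$ is small, a step with $\eta_t\approx1$ nearly cancels the residual, and stability ends at $\eta_t\approx2$. The threshold $3/4$ could be replaced by any constant in $(\frac12,1)$.

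\subsection{Performance on Unseen Data}

The excess test error is $\Err(w)=\|w-w^\star\|^2$, and $\Err(0)=1$. With high probability $\|Pw^\star\|^2\le Cn/d$, so every vector in the span has error $1-o(1)$. Anything that is learned must come from the out-of-span component. All proofs are in the Appendix.

\subsubsection{Stable Steps}

We start with a baseline. Its proof is a path length argument of a familiar kind \citep{gupta,ghane}.

\begin{theorem}\label{thm:stable}
Fix $B$. With high probability, the following holds for every run of \eqref{eq:ad} whose steps are all stable with margin $\mu$. Suppose that (i) the run is $B$-damped, or (ii) the method is RMSProp or a windowed method with $pq=1$, and $\eps>0$ is arbitrary. Then
\[
\inf_t\ \Err(w(t))\ \ge\ 1-C\mu^{-1}\sqrt{n/d}.
\]
\end{theorem}

\subsubsection{An Expression for the Limit}

Let $\theta=y/\|y\|$ and $z=X^\top\theta$. Off the support, $z_j$ is standard Gaussian. On the support, $\frac{\|y\|}{n}z_j$ is close to $w^\star_j$. In the examples of \citet{wilson}, the residual stays exactly parallel to $y$, which makes each iterate an entrywise function of $z$. We show that this is approximately true for Gaussian data, even through a loss spike. We can therefore prescribe the residuals, $r(t)\approx\frac dn\rho_t\,y$, and read off the step sizes.

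\begin{definition}
A \emph{plan} consists of $\eps_0>0$ and nonzero reals $\rho_0=-n/d,\rho_1,\dots,\rho_T$. We require that $\rho_{t+1}/\rho_t\le1$, that $|\rho_T|\le n/d$, and that at most $\log^3d$ of the differences $\Delta_t=\rho_{t+1}-\rho_t$ are nonzero. Put
\[
a_t=\eps_0^{-2}\sum_{u\le t}b_{t,u}\rho_u^2,\qquad \phi_t(x)=x\,\kappa(\sqrt{a_t}\,|x|),\qquad \lambda_t=\E[Z\phi_t(Z)].
\]
The schedule of the plan has $\eps=\eps_0\frac dn\|y\|$, with $\eta_t=(1-\rho_{t+1}/\rho_t)/\lambda_t$ for $t<T$ and $\eta_t=\frac12$ for $t\ge T$.
\end{definition}

To a plan we attach the function $\psi=\sum_{t<T}\Delta_t\phi_t/\lambda_t$ and the numbers
\[
a=\max_{t\le T}a_t,\qquad \omega=\sqrt{a\log d+n/d},\qquad V=1+\sum_{t<T}|\Delta_t|,\qquad \Gamma=1+\sum_{t<T}\Big|\frac{\Delta_t}{\rho_{t+1}}\Big|.
\]

\begin{proposition}\label{prop:track}
Run AdaGrad or the memoryless method with the schedule of a plan for which $V\Gamma\omega\to0$. With high probability, the run is $Ca$-damped, it converges to a point $w(\infty)$ with $Xw(\infty)=y$, and
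\[
\Big\|w(t)-\frac{\|y\|}{n}P^\perp\psi(z)\Big\|\le CV\Gamma\omega\qquad\text{for all }T\le t\le\infty.
\]
\end{proposition}

We want $\psi$ to be tiny on Gaussian inputs and close to the identity on large inputs. Say that a plan has \emph{order $m$} if, for some set $\mathcal J$ of steps,
\begin{gather}
\Big|\sum_{t<T}\Delta_t\,(a_t/a)^{ql/2}\Big|\le C\frac nd\quad\text{for }0\le l<m,\label{eq:mom}\\
\Big|\sum_{t\in\mathcal J}\Delta_t-1\Big|\le C\frac nd,\qquad na_t\le a\quad\text{for }t\in\mathcal J.\label{eq:launch}
\end{gather}
The number $\Theta=1+\sum_{t\notin\mathcal J}|\Delta_t|/\sqrt{a_t}$ plays the role of the threshold.

\begin{proposition}\label{prop:risk}
In Proposition~\ref{prop:track}, suppose also that the plan has order $m$, where $m$ may grow with $d$, and that $am\to0$. Then
\[
\sup_{T\le t\le\infty}\Err(w(t))=O_P\Big(\frac{k\Theta^2}{n}+\frac dn\,V^2(Cam)^{qm}+V^2\Gamma^2\omega^2\Big).
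\]
\end{proposition}

\subsubsection{A Fixed Number of Long Steps}

Our two main theorems locate the sample complexity at
\[
n_m=k\,(d/k)^{1/(2m+1)}.
\]

\begin{theorem}\label{thm:upper}
Fix $m\ge1$ and $\gamma>0$, and let $n\le d^{1-\gamma}$. There is a schedule with exactly $m$ long steps such that, for every $k$-sparse unit target, AdaGrad converges with high probability to an interpolator, and
\[
\Err(w(\infty))=O_P\big(n_m/n+d^{-c}\big).
\]
All nonzero step sizes lie in $[\frac12,d]$, and the run is $d^{-c}$-damped with high probability. If $n\le d^{2/3}$, the schedule has no pauses.
\end{theorem}

\noindent\textbf{Remark on Theorem~\ref{thm:upper}:} Up to factors $1+o(1)$, the moves are $(\frac dn,\frac12,\frac12,\dots)$ for $m=1$ and $(\frac dn,\,1+(7/8)^{1/3},\frac12,\frac12,\dots)$ for $m=2$. The first step multiplies the training loss by about $(d/n)^2$. Gradient descent with the same step sizes has a similar spike, but it ends at the minimum norm solution, with error $1-o(1)$. The same error results if AdaGrad is projected onto the span. The limit in Theorem~\ref{thm:upper} fits the label noise exactly, so for $n\gg n_m$ its overfitting is benign.

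\begin{theorem}\label{thm:lower}
Fix $m\ge0$. There is a constant $A=A(m,p)$ with the following property. Let $L=L(d)\ge\log d$, let $n\le n_m/L^A$, and let $w^\star$ have $k$ entries equal to $\pm k^{-1/2}$. Consider all runs of AdaGrad that
\begin{enumerate}
\item[(i)] have at most $m$ long steps,
\item[(ii)] have all nonzero step sizes in $[1/L,\,e^L]$, and
\item[(iii)] are $L^{-A}$-damped.
\end{enumerate}
With high probability, $\Err(w(t))\ge1-o(1)$ simultaneously for all these runs and all $t$.
\end{theorem}

\noindent\textbf{Remark on Theorem~\ref{thm:lower}:} The runs may have any number of short steps and pauses, in any order. Their step sizes and $\eps$ may depend on the data, and even on $w^\star$. For $L=\log d$, the class contains the runs of Theorem~\ref{thm:upper}. Within this class, the sample complexity is therefore $n_m$ up to a power of $\log d$. The proof shows that $w_j(t)$, viewed as a function of the column $x_j$, grows no faster than a polynomial of degree $2m+1$. It uses the fact that AdaGrad's accumulators never decrease.

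\subsubsection{Logarithmically Many Long Steps}

\begin{theorem}\label{thm:log}
Fix $\gamma>0$ and let $n\le d^{1-\gamma}$.
\begin{enumerate}
\item[(a)] If $n\ge k\log^9d$, there is a schedule for AdaGrad with $\lceil\log d\rceil$ long steps that has the following property. For every $k$-sparse unit target, with high probability, every step after the first is stable with margin $1/\lceil\log d\rceil$, and the iterates converge to an interpolator with $\Err(w(\infty))=o(1)$.
\item[(b)] If $n\ge k\log^{21}d$, then each of RMSProp, Adam and the windowed methods has a finite schedule with the following property. For every $k$-sparse unit target, the training loss and the excess test error of the last iterate tend to zero in probability.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark on Theorem~\ref{thm:log}:} The run in part (a) is damped. A damped run that is stable with the same margin at \emph{every} step needs order $d/\log^2d$ samples, by Theorem~\ref{thm:stable}. One violation of the stability condition thus changes the sample complexity from nearly linear to polylogarithmic in $d$. The schedules in this theorem use pauses, which require no new gradient evaluations. We have not optimized the powers of the logarithm.

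\section{Conclusions}

On isotropic data with a sparse target, the out-of-span component of an adaptive method can carry almost none of the signal or almost all of it. In the stable regimes of Theorem~\ref{thm:stable}, adaptive methods fail just as gradient descent does. After $m$ long steps, AdaGrad learns from $k(d/k)^{1/(2m+1)}$ samples, and this exponent is optimal in the class of Theorem~\ref{thm:lower}. Keeping the updates in the span, or suppressing loss spikes, can therefore cost exponentially many samples.

Our schedules use a large $\eps$ and a large spike, and for $m\ge2$ they need precise step sizes. They show what these optimizers can do and are not meant to replace the Lasso. We have not proved Theorem~\ref{thm:lower} without conditions (ii) and (iii), and we have not treated correlated features or mini-batches.

\appendix
\section{Supplementary material}

\subsection{Preliminaries}

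The function $\kappa$ is positive and decreasing, with
\begin{equation}\label{eq:kappa}
\kappa(0)=1,\qquad|\kappa'(x)|\le C/(1+x),\qquad\kappa(x)\le1/x.
\end{equation}

\begin{lemma}\label{lem:gauss}
With high probability, $\|y\|^2\le Cn$, $\|X_S\|^2\le Cn$, and the following hold.
\begin{enumerate}
\item[(a)] $\|XX^\top/d-I\|\le C\sqrt{n/d}$.
\item[(b)] $\|X_J\|^2\le C\big(n+|J|\log(ed/|J|)\big)$ for every nonempty $J$.
\item[(c)] If $E_j\in[0,1]$ and $\sum_jE_j\le Bd$, then $\sum_jE_j\ip{x_j}{u}^2\le C(Bd\log d+n)\|u\|^2$ for all $u\in\R^n$.
\item[(d)] If $\bar v(t)\le B\eps^2$, then $\|XD(t)X^\top/d-I\|\le C\sqrt{B\log d+n/d}$.
\end{enumerate}
Here $C$ does not depend on $B$.
\end{lemma}

\begin{proof}
For $N_1\ge N_2$, the singular values of an $N_1\times N_2$ Gaussian matrix lie within $\sqrt{N_2}+s$ of $\sqrt{N_1}$, with probability at least $1-2e^{-cs^2}$ \citep[Section 7.3]{versh}. This gives (a) and the bounds on $y$ and $X_S$. A union bound over the at most $(ed/i)^i$ sets of each size $i$ gives (b).

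The sum in (c) is at most the sum of the $\lceil Bd\rceil$ largest values of $\ip{x_j}{u}^2$. So (c) follows from (b) and $n\ge\log d$. Finally, $(1-D_{jj})^2\le C\min\{1,v_j/\eps^2\}$ by \eqref{eq:kappa}. Hence (c) gives $\|(I-D)X^\top\|^2\le C(Bd\log d+n)$, and (d) follows from (a).
\end{proof}

We work on this event throughout, with $d$ large.

\subsection{Proof of Theorem~\ref{thm:stable}}

Put $\bar\kappa_t=\kappa(\sqrt{\bar v(t)}/\eps)$, $s_t=\eta_t\bar\kappa_t$ and $\Sigma_t=\sum_{u<t}s_u$. Some coordinate has $v_j\le\bar v$, so $\bar\kappa_t\le\lambda_{\max}(D(t))$, and stability gives $s_t\le3$.

By Lemma~\ref{lem:gauss}(b), there is $c_0>0$ with $\|X_J\|^2\le d/4$ whenever $|J|\le c_0d$. All but $c_0d$ coordinates have $v_j\le\bar v/c_0$, and for these $D_{jj}\ge c\bar\kappa_t$. Therefore $g^\top Dg\ge c\bar\kappa_td\|r\|^2$ at step $t$. By stability,
\[
\|r(t)\|^2-\|r(t+1)\|^2=\frac{2\eta_t}{d}g^\top Dg-\frac{\eta_t^2}{d^2}\|XDg\|^2\ge\frac{\mu\eta_t}{d}g^\top Dg\ge c\mu s_t\|r(t)\|^2.
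\]
Thus $\|r(t)\|\le\|y\|e^{-c\mu\Sigma_t}$. We claim that
\begin{equation}\label{eq:path}
\|w(t+1)-w(t)\|\le Cs_te^{-c\mu\Sigma_t}\|y\|/\sqrt d.
\end{equation}
In case (i), this holds because $\eta_t\le Cs_t$ and $\|Dg\|\le2\sqrt d\,\|r\|$.

In case (ii), we have $g_j^2\le Cv_j$ and $\kappa(x)\asymp\min\{1,1/x\}$. Hence
\[
\|Dg\|^2\le C\sum_j\min\{v_j,\eps^2\}\le Cd\min\{\bar v,\eps^2\}\le Cd\,\bar v(t)\,\bar\kappa_t^2 .
\]
Also $\bar v(t)\le C\sum_{u\le t}\beta_0^{t-u}\|r(u)\|^2$ for some fixed $\beta_0<1$. Since $\Sigma_t-\Sigma_u\le3(t-u)$, after decreasing $c$ we get $\bar v(t)\le C\|y\|^2e^{-2c\mu\Sigma_t}$. This proves \eqref{eq:path}.

Summing \eqref{eq:path} gives $\|w(t)\|\le C\mu^{-1}\sqrt{n/d}$. The theorem follows from $\Err(w)\ge1-2\|w\|$.\qed

\subsection{Proof of Proposition~\ref{prop:track}}

By \eqref{eq:kappa}, $1-C\sqrt a\le\lambda_t\le1$.

\paragraph{An ideal step.} We first show that, with high probability, every $t<T$ with $\Delta_t\ne0$ satisfies
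\begin{equation}\label{eq:ideal}
\Big\|\frac{X\phi_t(z)}{d\lambda_t}-\theta\Big\|\le C\sqrt{n/d}.
\end{equation}
The columns in $S$ contribute at most $\|X_S\|\|z_S\|\le Cn$ to $X\phi_t(z)$. Condition on $y$. For $j\notin S$, write $x_j=z_j\theta+x_j^\perp$, where $z_j$ and $x_j^\perp$ are independent standard Gaussians in $\R$ and $\theta^\perp$.

Since $0\le x\phi_t(x)\le x^2$, Bernstein's inequality gives $\sum_{j\notin S}z_j\phi_t(z_j)=(d-k)\lambda_t+O(\sqrt{nd})$. Given the $z_j$, the vector $\sum_{j\notin S}\phi_t(z_j)x_j^\perp$ is an isotropic Gaussian in $\theta^\perp$ with coordinate variance at most $\sum_{j\notin S}z_j^2$, so its norm is $O(\sqrt{nd})$. These estimates fail with probability at most $Ce^{-cn}\le Cd^{-c}$. A union bound over at most $\log^3d$ steps proves \eqref{eq:ideal}. The rest of the proof is deterministic.

\paragraph{An actual step.} For $t\le T$, define $e_t$ by $r(t)=\frac dn\|y\|\rho_t(\theta+e_t)$, so that $e_0=0$. Put $\xi_t=X^\top e_t$. By the choice of $\eta_t$,
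\begin{equation}\label{eq:step}
w(t+1)-w(t)=\frac{\|y\|}{n}\frac{\Delta_t}{\lambda_t}\big(\phi_t(z)+X^\top e_t+R_t\big),\qquad R_t=D(t)(z+\xi_t)-\phi_t(z)-\xi_t .
\end{equation}
Suppose that $\|e_u\|\le\delta\le1$ for all $u\le t$. There are probability weights $\pi_u$ such that
\[
v_j(t)/\eps^2=a_t\sum_{u\le t}\pi_u(z_j+\xi_{u,j})^2 .
\]
In particular, $\bar v(t)\le Ca\eps^2$. Let $\chi_j=|\xi_{t,j}|+(\sum_u\pi_u\xi_{u,j}^2)^{1/2}$. By the triangle inequality, $\sqrt{v_j(t)}/\eps$ differs from $\sqrt{a_t}|z_j|$ by at most $\sqrt{a_t}\chi_j$. Now
\[
R_{t,j}=\xi_{t,j}(D_{jj}-1)+z_j\big(D_{jj}-\kappa(\sqrt{a_t}|z_j|)\big).
\]
Since $\kappa$ is Lipschitz, both terms are at most $C\sqrt a(|z_j|+\chi_j)\chi_j$ in absolute value. Both are also at most $C\chi_j$. For the second term, this is clear if $|z_j|\le2\chi_j$. Otherwise, both arguments of $\kappa$ exceed $\sqrt{a_t}|z_j|/2$, and we use $|\kappa'(x)|\le C/x$.

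It follows that $R_{t,j}^2\le CE_j\chi_j^2$, where $E_j=\min\{1,a(z_j^2+\chi_j^2)\}$ and $\sum_jE_j\le Cad$. Applying Lemma~\ref{lem:gauss}(c) to each $e_u$ gives
\begin{equation}\label{eq:rem}
\|R_t\|\le C\sqrt d\,\omega\delta .
\end{equation}

\paragraph{Direction of the residual.} Multiply \eqref{eq:step} by $X$, and use \eqref{eq:ideal}, \eqref{eq:rem} and Lemma~\ref{lem:gauss}(a):
\[
\rho_{t+1}(\theta+e_{t+1})=\rho_t(\theta+e_t)+\Delta_t\big(\theta+e_t+O(\sqrt{n/d}+\omega\delta)\big).
\]
Since $\rho_t+\Delta_t=\rho_{t+1}$, we obtain $\|e_{t+1}-e_t\|\le C_1|\Delta_t/\rho_{t+1}|(\sqrt{n/d}+\omega\delta)$. Take $\delta=2C_1\Gamma\sqrt{n/d}$. For large $d$ we have $C_1\Gamma\omega\le\frac12$, so induction gives $\|e_t\|\le\delta\le1$ for all $t\le T$.

\paragraph{Out-of-span component.} The projection $P^\perp$ annihilates $X^\top e_t$. Summing \eqref{eq:step} therefore gives
\[
\Big\|P^\perp w(T)-\frac{\|y\|}{n}P^\perp\psi(z)\Big\|\le\frac{C}{\sqrt n}V\sqrt d\,\omega\delta\le CV\Gamma\omega .
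\]

\paragraph{In-span component.} Since $|\rho_T|\le n/d$, we have $\|r(T)\|\le2\|y\|$. Hence $\|Pw(T)\|\le C\|Xw(T)\|/\sqrt d\le C\sqrt{n/d}$.

\paragraph{Convergence.} We show by induction that $\|r(t)\|\le2(3/4)^{t-T}\|y\|$ for $t\ge T$. If this holds up to time $t$, then $\bar v(t)\le\bar v(T)+C\|y\|^2\le Ca\eps^2$, because $\|y\|^2=a_0\eps^2$. By Lemma~\ref{lem:gauss}(d), the next step multiplies $\|r\|$ by at most $\frac12+C\omega\le\frac34$. So the iterates converge to an interpolator, and their path after time $T$ has length at most $C\sqrt{n/d}\le C\omega$.\qed

\subsection{Proof of Proposition~\ref{prop:risk}}

By Proposition~\ref{prop:track} and $\|Pw^\star\|\le C\omega$, it suffices to bound $\|\frac{\|y\|}{n}\psi(z)-w^\star\|^2$.

\paragraph{On the support.} Let $|x|\le C\sqrt n$. For $t\in\mathcal J$, \eqref{eq:kappa} and \eqref{eq:launch} give $|\phi_t(x)/\lambda_t-x|\le C\sqrt a|x|$. For the other steps, $|\phi_t(x)|\le a_t^{-1/2}$. Hence $|\psi(x)-x|\le CV\omega|x|+2\Theta$. As $\|z_S\|\le C\sqrt n$,
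\[
\frac{\|y\|}{n}\|\psi(z_S)-z_S\|\le CV\omega+C\Theta\sqrt{k/n}.
\]
Moreover, $\frac{\|y\|}{n}z_S=X_S^\top y/n$ and $\E\|X_S^\top y/n-w_S^\star\|^2=(k+1+k\sigma^2)/n$.

\paragraph{Off the support.} Let $K(s)=(1+s)^{-p}$, $\Lambda(\alpha)=\E[Z^2K(\alpha|Z|^q)]$ and $F_x(\alpha)=K(\alpha|x|^q)/\Lambda(\alpha)$. Then $\psi(x)=x\sum_t\Delta_tF_x(a_t^{q/2})$.

On $[0,\infty)$ we have $|K^{(l)}|/l!\le C^l$. Gaussian moment bounds then give $|\Lambda^{(l)}|/l!\le Y^l$ for $1\le l\le m$, where $Y=Cm^{q/2}$. On $[0,a^{q/2}]$ we have $\Lambda\ge\frac12$. At any point of this interval, the Taylor coefficients $u_l$ of $1/\Lambda$ therefore satisfy $|u_0|\le2$ and $|u_l|\le2\sum_{i=1}^lY^i|u_{l-i}|$. By induction, $|u_l|\le2(3Y)^l$. The product rule gives
\[
|F_x^{(l)}(\alpha)|/l!\le2\big(C(x^2+m)\big)^{ql/2}\qquad(0\le l\le m,\ \ 0\le\alpha\le a^{q/2}).
\]
Expand $F_x$ at zero with a remainder of order $m$, and apply \eqref{eq:mom}:
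\[
|\psi(x)|\le C|x|\Big[\frac nd\sum_{l<m}\big(Ca(x^2+m)\big)^{ql/2}+V\big(Ca(x^2+m)\big)^{qm/2}\Big].
\]
For $l\le m$, the $L^2$ norm of $Z(Z^2+m)^{ql/2}$ is at most $C(Cm)^{ql/2}$. Since $am\to0$, we obtain $\E\psi(Z)^2\le C(n/d)^2+CV^2(Cam)^{qm}$. The $z_j$ with $j\notin S$ are standard Gaussian, so Markov's inequality gives
\[
\frac{\|y\|^2}{n^2}\sum_{j\notin S}\psi(z_j)^2=O_P\Big(\frac nd+\frac dnV^2(Cam)^{qm}\Big).
\]
Adding the two parts completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We find the plan by an antipodal argument in the style of \citet{hobby}. Given $h=(h_1,\dots,h_m)$, set $h_0=0$, $h_{m+i}=2^{-i}h_m$ for $i\ge1$, and $s_i=\sum_{u\le i}h_u^2$. For $1\le l<m$, let
\[
G_l(h)=\sum_{i\ge0}(h_{i+1}-h_i)s_i^l=-\sum_{i\ge1}h_i(s_i^l-s_{i-1}^l).
\]
The map $(G_1,\dots,G_{m-1})$ is continuous and odd on the unit sphere of $\R^m$. By the Borsuk--Ulam theorem, it has a zero $h$. For $m=1$ there is no condition to meet.

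The step function equal to $h_i$ on $(s_{i-1},s_i)$ is then nonzero and orthogonal to all polynomials of degree at most $m-2$. It must change sign at least $m-1$ times. Since the terms after $h_m$ have the sign of $h_m$, the numbers $h_1,\dots,h_m$ are nonzero and alternate in sign. Each $G_l$ is homogeneous, so we may rescale to $h_1=1$. The resulting sequence depends only on $m$.

Let $W=\lceil n^3/d^2\rceil$, $H=\lceil2\log_2d\rceil$ and $\tau^2=(d/k)^{1/(2m+1)}$. The plan is $\rho_0$ followed by $h_1,\dots,h_{m+H}$, each repeated $W$ times, with $\eps_0^2=W\tau^2$. If $n\le d^{2/3}$, then $W=1$ and there are no pauses.

The move out of $h_i$ has $a_t=(s_i+\rho_0^2/W)/\tau^2$. Replacing $h_0$ by $\rho_0$, shifting the $s_i$ by $\rho_0^2/W$, and truncating the sequence change each $G_l$ by $O(n/d)$. Also $\sum_t\Delta_t=\rho_T-\rho_0$. So \eqref{eq:mom} holds. Condition \eqref{eq:launch} holds with $\mathcal J=\{0\}$, since $\Delta_0=1+n/d$ and $na_0\le\tau^{-2}\le a$. Furthermore,
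\[
a\le C\tau^{-2},\qquad V\le C,\qquad\Gamma\le C\log d,\qquad\Theta\le C\tau .
\]
As $k\le n\le d^{1-\gamma}$, both $Ca$ and $V\Gamma\omega$ are at most $d^{-c}$. Since $k\tau^2=d\tau^{-4m}=n_m$, Propositions~\ref{prop:track} and~\ref{prop:risk} give the stated convergence, damping and error.

The first $m$ moves change the sign of $\rho$, so their step sizes lie in $(1,d]$. All later moves have step sizes in $[\frac12,\frac12+o(1)]$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $K(s)=(1+s)^{-p}$, and let $K_l=K^{(l)}(0)/l!$, which is nonzero. Square brackets denote divided differences, with repeated nodes allowed.

\begin{lemma}\label{lem:interp}
Let $\ell\le m$ and $s,s_1,\dots,s_\ell\in[0,\bar s]$. Let $I(s)=\sum_{l<\ell}I_ls^l$ interpolate $K$ at $s_1,\dots,s_\ell$, and put $I_\ell=K[s_1,\dots,s_\ell,s]$. Then $|I_l|\le|K_l|$ and $|I_l-K_l|\le C\bar s$ for $0\le l\le\ell$.
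\end{lemma}

\begin{proof}
Each function $F=(-1)^lK^{(l)}$ is completely monotone and Lipschitz on $[0,\infty)$. For $l=\ell$, use the mean value theorem for divided differences.

For $l<\ell$, Rolle's theorem shows that $(-1)^lI^{(l)}$ interpolates $F$ at $\ell-l$ nodes $s_1',s_2',\ldots\in[0,\bar s]$. Evaluate Newton's formula for $F$ at $0$. Each term $F[s_1',\dots,s_i']\prod_{u<i}(-s_u')$ is nonnegative, and so is the remainder. Thus $F(s_1')\le(-1)^lI^{(l)}(0)\le F(0)$, which gives both bounds.
\end{proof}

For a polynomial $F$, let $\|F\|$ be its $L^2$ norm under the standard Gaussian measure. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $F\neq0$ has degree at most $\nu$, then $\Pr(|F|\le u\|F\|)\le C\nu u^{1/\nu}$ for all $u>0$, in any dimension \citep{cw}.
\item[(F2)] If $F$ has degree at most $2m+1$ in at most $N$ variables, then $|F(x)|\le CN^C(1+\|x\|)^{2m+1}\|F\|$, and each homogeneous part of $F$ has norm at most $CN^C\|F\|$. To see this, expand $F$ in the at most $(N+1)^{2m+1}$ orthonormal Hermite polynomials. Each has boundedly many monomials, with bounded coefficients.
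\item[(F3)] A family of sets defined by one polynomial inequality of bounded degree in $M$ real parameters has VC dimension $O(M)$ \citep{gj}. If $M=o(d)$, the frequencies of these sets in $d$ i.i.d.\ samples are, with high probability, uniformly within $o(1)$ of their probabilities \citep[Section 8.3]{versh}.
\end{enumerate}
Below, constants $C$ do not depend on $A$, and exponents of $L$ depend only on $m$ and $p$. We take $A$ large compared with these exponents. Fix any run satisfying (i)--(iii).

\paragraph{Reduction to a small subspace.} We have $n\le n_mL^{-A}\le dL^{-A}$. By Lemma~\ref{lem:gauss}(d),
\[
\|XD(t)X^\top/d-I\|\le\omega_0:=CL^{(1-A)/2}\qquad\text{for all }t.
\]
A short step thus multiplies $\|r\|$ by at most $1-\eta_t/2$, and a long step multiplies it by at most $e^{2L}$. Let $\Sigma_t$ be the sum of the short step sizes before time $t$. Then $\|r(t)\|\le e^{2mL-\Sigma_t/2}\|y\|$.

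Step $t$ has length at most $2\eta_t\|r(t)\|/\sqrt d$. So once $\Sigma_t\ge(4m+2)L$, the rest of the path has length at most $C\|y\|/\sqrt d=o(1)$. It therefore suffices to treat iterates $w=w(T)$ with $\Sigma_T\le CL$. We may assume that $T\ge1$ and $r(t)\ne0$ for $t<T$, since the run is constant once the residual vanishes.

By (ii), there are at most $CL^2$ moves before time $T$. Hence $r(0),\dots,r(T-1)$ span a subspace $U\subset\R^n$ of dimension at most $N=\lceil CL^2\rceil$. Let $P_U$ be the projection onto $U$.

\paragraph{The iterate as a function of a column.} For $x\in\R^n$, define
\[
c_t(x)=-\frac{\eta_t}{d}\ip{r(t)}{x},\qquad\alpha_t(x)=\eps^{-2}\sum_{u\le t}\ip{r(u)}{x}^2,\qquad\Psi(x)=\sum_{t<T}c_t(x)K(\alpha_t(x)).
\]
Then $w_j=\Psi(x_j)$ exactly. These functions depend only on $P_Ux$, and $\alpha_t(x)$ is nondecreasing in $t$.

\paragraph{Counting sign changes.} Keep the run fixed and let $x$ be a fresh standard Gaussian vector. A short step gives $r(t+1)=(1-\eta_t)r(t)+O(\eta_t\omega_0\|r(t)\|)$, so it turns the residual by an angle of at most $C\eta_t\omega_0$. The probability that $\ip{r(t)}{x}$ changes sign at a step is the angle divided by $\pi$. Hence, with probability at least $1-CL\omega_0\ge\frac12$, the sign changes only at long steps.

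There are at most $2^m$ subsets of the long steps. So there are times $t_1<\dots<t_\ell$, with $\ell\le m$, and an event $\mathcal G$ of probability at least $2^{-m-1}$, on which the sequence $(\ip{r(t)}{x})_{t<T}$ changes sign exactly after these times. Define the homogeneous polynomials
\[
\Psi_l=\sum_{t<T}c_t\alpha_t^l\quad(l<\ell),\qquad\Pi_t=c_t\prod_{i=1}^{\ell}(\alpha_t-\alpha_{t_i}),\qquad\Pi=\sum_{t<T}\Pi_t .
\]
The factor $\alpha_t-\alpha_{t_i}$ is nonpositive for $t\le t_i$ and nonnegative for $t>t_i$. These factors undo the sign changes of $c_t$. So for each $x\in\mathcal G$, the nonzero numbers $\Pi_t(x)$ all have the same sign. By (F1), $\E[|\Pi_t|\mathbf 1_{\mathcal G}]\ge c\|\Pi_t\|$. Therefore
\begin{equation}\label{eq:nocancel}
\sum_t\|\Pi_t\|\le C\,\E\Big[\mathbf 1_{\mathcal G}\sum_t|\Pi_t|\Big]=C\,\E\big[\mathbf 1_{\mathcal G}|\Pi|\big]\le C\|\Pi\|.
\end{equation}

\paragraph{Comparison with a polynomial.} Let $Q=\sum_{l<\ell}K_l\Psi_l+K_\ell\Pi$. Its summands are its homogeneous parts, of degrees $1,3,\dots,2\ell+1$. By (F2) and \eqref{eq:nocancel}, for \emph{every} $x\in\R^n$,
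\[
\sum_{l<\ell}|\Psi_l(x)|+\sum_t|\Pi_t(x)|\le L^C(1+\|P_Ux\|)^{2m+1}\|Q\|.
\]
Fix $x$ and interpolate $K$ at the nodes $s_i=\alpha_{t_i}(x)$. The identity $K(s)=I(s)+K[s_1,\dots,s_\ell,s]\prod_i(s-s_i)$ gives
\[
\Psi(x)=\sum_{l<\ell}I_l\Psi_l(x)+\sum_tK[s_1,\dots,s_\ell,\alpha_t(x)]\,\Pi_t(x).
\]
Lemma~\ref{lem:interp}, with $\bar s=\alpha_{T-1}(x)$, now yields for every $x$
\begin{align}
|\Psi(x)|&\le L^C(1+\|P_Ux\|)^{2m+1}\|Q\|,\label{eq:growth}\\
|\Psi(x)-Q(x)|&\le\alpha_{T-1}(x)\,L^C(1+\|P_Ux\|)^{2m+1}\|Q\|.\label{eq:close}
\end{align}

\paragraph{Typical columns.} Consider the sets $\{x:F(Mx)^2\ge u\}$, where $M\in\R^{N\times n}$, $u\in\R$, and $F$ is a polynomial of degree at most $2m+1$ on $\R^N$. This family does not depend on the run, and it has at most $nL^C=o(d)$ parameters. By (F1) and (F3), with high probability and simultaneously for all runs, at least $d/2$ columns satisfy $|Q(x_j)|\ge c\|Q\|$.

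Next, $\sum_j\|P_Ux_j\|^2\le2Nd$, and (iii) gives $\sum_j\alpha_{T-1}(x_j)\le dL^{-A}$. So all but $d/4$ columns have $\|P_Ux_j\|^2\le16N$ and $\alpha_{T-1}(x_j)\le8L^{-A}$. For these columns, the right side of \eqref{eq:close} is at most $L^{C-A}\|Q\|$. Thus at least $d/4$ coordinates have $|w_j|\ge\frac c2\|Q\|$, and
\begin{equation}\label{eq:bulk}
\|Q\|\le C\|w\|/\sqrt d .
\end{equation}

\paragraph{Columns in the support.} We have $\sum_{j\in S}\|P_Ux_j\|^2\le N\|X_S\|^2\le CNn$. So all but $k/L$ indices $j\in S$ satisfy $\|P_Ux_j\|^2\le CLNn/k$. For these, \eqref{eq:growth} and \eqref{eq:bulk} give $|w_j|\le L^C(n/k)^{m+1/2}\|w\|/\sqrt d$. By Cauchy--Schwarz, the remaining indices contribute at most $L^{-1/2}\|w\|$ to $\ip{w}{w^\star}$. Since $(n_m/k)^{m+1/2}=\sqrt{d/k}$,
\[
|\ip{w}{w^\star}|\le\delta\|w\|,\qquad\delta=L^{-1/2}+L^C(n/n_m)^{m+1/2}=o(1).
\]
Hence $\Err(w)\ge1-2\delta\|w\|+\|w\|^2\ge1-\delta^2$.\qed

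\subsection{Proof of Theorem~\ref{thm:log}}

Let $m=\lceil\log d\rceil$ and $H=\lceil2\log_2d\rceil$. In this proof, constants do not depend on $m$.

\paragraph{AdaGrad.} Put $h_0=h_{m+1}=0$ and
\[
h_i=(-1)^{i-1}\binom{2m-1}{m-i}\Big/\binom{2m-1}{m-1}\qquad(1\le i\le m).
\]
Then $h_1=1$. For $1\le i\le m$, we have $h_{i+1}/h_i=-\frac{m-i}{m+i}$ and $h_{i+1}-h_i=2(-1)^i\binom{2m}{m-i}/\binom{2m}{m}$. A finite difference of order $2m$ annihilates polynomials of lower degree, so
\begin{equation}\label{eq:binom}
\sum_{i=0}^m(h_{i+1}-h_i)\,i^{2l}=\binom{2m}{m}^{-1}\sum_{i=-m}^m(-1)^i\binom{2m}{m-i}i^{2l}=0\qquad(0\le l<m).
\end{equation}

Let $\tau=m^4$ and $\eps_0=d\tau$. After $\rho_0$, for $i=1,\dots,m$ in turn, the plan repeats the value $h_i$ until $\sum_{u\le t}\rho_u^2$ first reaches $d^2i^2$. It then halves $h_m$ a total of $H$ times.

Since $|h_i|\le1$, the move out of $h_i$ has $\tau^2a_t=i^2+O(d^{-2})$. The same holds with $i=0$ for the first move, and with $i=m$ for all the halvings. Thus \eqref{eq:binom} gives \eqref{eq:mom}, with error $O(n/d+m^2d^{-2})$. Condition \eqref{eq:launch} holds with $\mathcal J=\{0\}$. Moreover,
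\[
a\le2m^{-6},\qquad V\le Cm,\qquad\Gamma\le C+H+\sum_{i<m}\frac{2m}{m-i}\le Cm\log m,\qquad\Theta\le Cm^4\log m .
\]
For $k\log^9d\le n\le d^{1-\gamma}$, all three terms in Proposition~\ref{prop:risk} tend to zero.

Exactly $m$ steps are long. For $t\ge1$, we have $\eta_t\le(2-\frac{2}{m+1})(1+Cm^{-3})$. Since $D(t)\preceq I$ and $\|X\|^2/d\le1+Cd^{-\gamma/2}$, these steps are stable with margin $1/m$. This proves (a).

\paragraph{The memoryless method.} We concatenate rescaled copies of one spike and choose their heights so that the errors cancel, as in composition methods for differential equations \citep{yoshida}.

Let $N=2m$ and $\iota=1/(10N^2)$. Let $F(x)=T_N(2x-1)$ be the shifted Chebyshev polynomial, with roots $u_1,\dots,u_N\in(0,1)$. Let $\tilde F$ be the polynomial part of the Laurent series of $F(x)e^{-\iota/x}$. By Taylor's theorem and Markov's inequality for polynomials, the polynomial part of $F(x)/x^l$ is bounded on $[0,1]$ by $\max_{[0,1]}|F^{(l)}|\le(2N^2)^l$. Hence $|\tilde F-F|\le e^{1/5}-1<\frac14$ on $[0,1]$.

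Since $F$ alternates between $\pm1$ at $N+1$ points, $\tilde F$ has $N$ roots $\tilde u_i\in(0,1)$. At the roots of either polynomial we have $|F|\le\frac14$, while $|F(0)|=1$ and $|F'|\le2N^2$. So all these roots are at least $\iota$. As $x\to\infty$,
\[
\prod_i(1-\tilde u_i/x)=e^{-\iota/x}\prod_i(1-u_i/x)+O(x^{-N-1}).
\]
Taking logarithms shows that $\sum_i\tilde u_i-\sum_iu_i=\iota$, and that $\sum_i\tilde u_i^l=\sum_iu_i^l$ for $2\le l\le N$. Put $(h_1,\dots,h_{2N})=(\tilde u_1,-u_1,\dots,\tilde u_N,-u_N)/\iota$. Then
\begin{equation}\label{eq:heights}
1\le|h_i|\le10N^2,\qquad\sum_{i=1}^{2N}h_i=1,\qquad\sum_{i=1}^{2N}h_i|h_i|^l=0\quad(1\le l<N).
\end{equation}

Let $h_0=-n/d$ and $\eps_0=m^8$. The plan consists of the blocks $(h_i,h_i/2,\dots,h_i2^{-H})$ for $i=0,\dots,2N$. Their signs alternate, so $\rho_{t+1}/\rho_t\le1$ throughout. Here $a_t=\rho_t^2/\eps_0^2$.

Let $\mathcal J$ be the set of steps between blocks. These have $a_t\le4^{-H}a$, and \eqref{eq:launch} follows from \eqref{eq:heights}. For $1\le l<m$, the halvings in block $i$ contribute $h_i|h_i|^{ql}$ to the sum in \eqref{eq:mom}, times a factor that does not depend on $i$. By \eqref{eq:heights}, these contributions cancel over $i\ge1$. Block $0$ and the steps in $\mathcal J$ contribute $O(n/d+m^32^{-H})$. For $l=0$ the sum is $\rho_T-\rho_0$. So the plan has order $m$, with
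\[
a\le Cm^{-12},\qquad V\le Cm^3,\qquad\Gamma\le Cm^2,\qquad\Theta\le Cm^{10}.
\]
For $k\log^{21}d\le n\le d^{1-\gamma}$, Proposition~\ref{prop:risk} gives $\sup_{t\ge T}\Err(w(t))\to0$ in probability. By the last paragraph of the proof of Proposition~\ref{prop:track}, also $\|r(T')\|\le\|y\|/d$ at a deterministic time $T'=T+O(\log d)$.

\paragraph{Methods with memory.} Take the first $T'$ steps of the memoryless schedule, and insert $W$ pauses before each. The gradient does not change during a pause. For a windowed method with $W\ge J$, each move has $v=(J+1)g^2$. Multiplying $\eps$ by $\sqrt{J+1}$ then reproduces the memoryless run exactly.

For RMSProp and Adam, the moving averages at each move put weight tending to one on the current gradient as $W\to\infty$, and weight tending to zero on all others. The update is a continuous function of these averages. By induction over the $T'$ moves, the last iterate therefore converges to the memoryless iterate $w(T')$, uniformly on the compact set $\{\|X\|\le2\sqrt d,\ \|y\|=1\}$. Both runs scale linearly when $y$ is multiplied by a positive number, because $\eps$ is proportional to $\|y\|$. So some $W$, depending only on $n$, $d$ and the method, makes the distance at most $\|y\|/d^2$ on the event of Lemma~\ref{lem:gauss}. This proves (b).\qed

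\end{document}
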